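\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[parfill]{parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\mathop{\bf dist}\nolimits}
\newcommand{\proj}{\mathop{\bf proj}\nolimits}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Run}{\textnormal{\texttt{ChebyshevRun}}}
\SetKwProg{Fn}{Function}{:}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Price of Proximity: Optimal First-Order Feasibility Polishing\\ for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the matrix-vector complexity of feasibility polishing for linear programming, including its leading constants. Given a point at distance $d$ from the feasible set, the task is to get within $\epsilon d$ of that set while moving at most $(1+\delta)d$. Let $\kappa$ be the norm of the constraint matrix divided by its Hoffman constant. We show that
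\[
(1+o(1))\,\kappa\left(\frac{\pi}{\sqrt{8(\delta+\epsilon)}}+\ln\frac1\epsilon\right)
\]
products are necessary and sufficient as $\kappa\to\infty$ and $\delta+\epsilon\to0$. The upper bound is attained by a deterministic projected method with Chebyshev weights. The lower bound holds for all randomized algorithms.

Compared with the polishing theorem of Applegate et al.\ for PDLP, whose bound on the distance moved always exceeds $12d$, the new results are: (i) a bound arbitrarily close to the ideal value $d$, and below $1.0002d$ at their restart period; (ii) the sharp cost of approaching $d$, which rules out a linear rate of convergence to the nearest feasible point that depends only on $\kappa$; and (iii) a proof that the costs of proximity and of feasibility add.
\end{abstract}

\section{Introduction}

The largest linear programming (LP) problems are often out of reach for solvers that factorize matrices. First-order methods offer an alternative, since they use the constraint matrix only through matrix-vector products. They tend to reach moderate accuracy quickly and high accuracy slowly. This matters more for the constraints than for the objective, because a user can usually accept a small optimality gap but may have no use for an infeasible point.

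The PDLP solver of Applegate et al.~\cite{pdlp} addresses this with \emph{feasibility polishing}. Once the iterate is nearly optimal, the objective is dropped and the constraints alone are solved from that warm start. Polishing has two jobs. It must become feasible quickly, and it must stay close to the warm start, since nothing else protects the objective value.

Theorem~1 of \cite{pdlp} gives a guarantee for each job. Let $X_F=\{x\ge0:Ax=b\}$, let $H(A)$ be the Hoffman constant, and let $\kappa=\|A\|_2/H(A)$. Consider the primal-dual hybrid gradient method (PDHG) with step size $\alpha/\|A\|_2$, where $\alpha\in(0,1)$, and put $q=4(1+\alpha)/(1-\alpha)$. Suppose it is restarted from the average primal iterate and zero duals every $\ell\ge2(q+2)\kappa/\alpha$ iterations. Then the restart points satisfy
\begin{equation}\label{eq:old}
\dist(x^{k,0},X_F)\le2^{-k}\dist(x^{0,0},X_F),\qquad
\|x^{k,0}-x^{0,0}\|_2\le2(q+2)\dist(x^{0,0},X_F).
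\end{equation}
For every $\alpha$ the period is at least $4(2+\sqrt3)^2\kappa>55\kappa$, and the \emph{proximity factor} $2(q+2)$ exceeds $12$. Exact projection onto $X_F$ has proximity factor $1$. This paper determines how much work is needed to approach that value.

Write $d=\dist(x^0,X_F)$ for a warm start $x^0$. We call a point $x$ that obeys the variable bounds a \emph{$(\delta,\epsilon)$-polish} of $x^0$ if
\[
\|x-x^0\|_2\le(1+\delta)\,d\qquad\text{and}\qquad\dist(x,X_F)\le\epsilon\,d .
\]
Let $\cC(\kappa,\delta,\epsilon)$ be the worst-case number of products with $A$ or $A^\top$ that the best randomized algorithm needs to find one. Section~\ref{sec:prelim} gives the formal definition, which allows general variable bounds as PDLP does.

\begin{theorem}\label{thm:main}
For $\delta\ge0$ and $\epsilon>0$,
\[
\cC(\kappa,\delta,\epsilon)=(1+o(1))\,\kappa\left(\frac{\pi}{\sqrt{8(\delta+\epsilon)}}+\ln\frac1\epsilon\right),
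\]
where $o(1)$ tends to zero as $\kappa\to\infty$ and $\delta+\epsilon\to0$, with no restriction on the relative sizes of the three parameters. The upper bound is attained by a deterministic method that stores a constant number of vectors.
\end{theorem}

Relative to \cite[Theorem~1]{pdlp}, our contributions are the following.
\begin{enumerate}
\item A replacement for PDHG, with the same two products per iteration, that improves both halves of \eqref{eq:old}. With period $\ell$ and $\theta=\pi\kappa/(4\ell)<1$, each restart contracts the distance to $X_F$ by $\theta$, and the proximity factor is $(1-\theta^2)^{-1/2}$ (Theorem~\ref{thm:restart}).
\item A three-phase schedule that attains the bound of Theorem~\ref{thm:main}, with explicit lower-order terms for every $\kappa$ (Theorem~\ref{thm:upper}).
\item A matching lower bound (Theorem~\ref{thm:lower}). It holds for the Hoffman constant taken uniformly over right-hand sides, and it yields the \emph{sum} of the two terms. Thus work spent on proximity cannot also be counted toward feasibility.
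\end{enumerate}
For example, with a budget of $C\kappa\ln(1/\epsilon)$ products for a fixed $C>1$, the best possible proximity factor is $1+(1+o(1))\pi^2/\big(8(C-1)^2\ln^2(1/\epsilon)\big)$.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the problem and the model of computation. Section~\ref{sec:method} presents the new iteration, and Section~\ref{sec:upper} turns it into polishing algorithms. Section~\ref{sec:lower} constructs the hard instances and proves the lower bound. Two lemmas from that section are proved in the appendices.

\subsection{Related literature}

\paragraph{First-order methods for linear feasibility.}
Linear convergence for feasibility problems rests on Hoffman's error bound \cite{hoffman}. The proof of \eqref{eq:old} uses the restart theory of Applegate, Hinder, Lu and Lubin \cite{restarts}. Restarted accelerated gradient descent also needs $O(\kappa\ln(1/\epsilon))$ iterations \cite{necoara}, and Aujol et al.~\cite{aujol} improve its constant with a heavy-ball scheme. Cole et al.~\cite{cole} use such a feasibility routine to solve LP problems at a rate governed by circuit imbalances. These analyses do not give a proximity factor near one. More recently, polishing has been included in a distributed GPU solver \cite{deza}, and Abdalla, Vershynin and Zou \cite{abdalla} have studied the correction of infeasible points under restricted isometry assumptions.

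\paragraph{Approximate projection.}
Accelerated dual and primal-dual methods solve linearly constrained strongly convex problems at the rate $O(1/\ell^2)$ \cite{nesterov,beck,chambolle}. Sherman \cite{sherman} showed, for minimum-norm problems, how to follow one nearly optimal solve with cruder solves that remove the residual. Our schedule follows his pattern. The \emph{order} of our upper bound could be assembled from these ingredients. Its sharp constant comes from the iteration of Section~\ref{sec:method}. That iteration is related to the Chebyshev semi-iterative method \cite{golub}. It imposes the constraint on a combination of states two steps apart, a device used by Paoli and Schatzman \cite{paoli} for impact problems in mechanics.

\paragraph{Lower bounds.}
Deterministic lower bounds for linear equations are classical \cite{nemirovsky}. Ouyang and Xu \cite{ouyang} prove sublinear lower bounds for linearly constrained problems in terms of the norms of optimal solutions and multipliers. Their matrices become worse conditioned as the iteration budget grows, whereas we must keep $\kappa$ fixed. Derezi\'nski, Epperly and Meyer \cite{dem} proved that randomized algorithms need $\Omega(\kappa\ln(1/\epsilon))$ products to solve linear systems; see also \cite{shamir,chen}. For linear systems the nearest solution can be computed at this rate, so the first term of Theorem~\ref{thm:main} is caused by the inequality constraints. Our proof borrows random rotations from optimization lower bounds \cite{carmon}, round-by-round revelation from pointer chasing \cite{nisan}, and almost isometric embeddings of $\ell_2$ into $\ell_1$ \cite{flm}.

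\section{Preliminaries}\label{sec:prelim}

This section sets out our notation, the feasibility problem, and the way we count work.

\paragraph{Notation.}
From now on $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We write $\proj_S$ for the projection onto a closed convex set $S$, $\dist(x,S)$ for the distance to it, and $\mathbf 1$ for the all-ones vector. The Chebyshev polynomials are $T_0=1$, $T_1(\xi)=\xi$ and $T_{t+1}=2\xi T_t-T_{t-1}$. They satisfy $T_t(\cos\psi)=\cos t\psi$ and $T_t(\cosh\psi)=\cosh t\psi$.

\paragraph{The feasibility problem.}
Let $A\in\R^{m\times n}$, $b\in\R^m$ and $\cX=\{x\in\R^n:\ell_v\le x\le u_v\}$, where bounds may be infinite. We are given $x^0\in\cX$ and assume that
\[
X_F=\{x\in\cX:Ax=b\}\ne\emptyset .
\]
This covers standard form, the dual feasibility problem of \cite{pdlp}, and, after adding slacks, two-sided rows. The Hoffman constant $H(A)$ is the largest number such that
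\begin{equation}\label{eq:hoffman}
H(A)\dist(x,X_F)\le\|Ax-b\|\qquad\text{for all $x\in\cX$ and all $b$ with $X_F\ne\emptyset$.}
\end{equation}
It is positive by \cite{hoffman}. After dividing $A$ and $b$ by an upper bound on $\|A\|$, we assume throughout that
\begin{equation}\label{eq:class}
\|A\|\le1,\qquad H(A)\ge1/\kappa,\qquad\kappa\ge1 .
\end{equation}
Our upper bounds use \eqref{eq:hoffman} only for the given $b$, and they hold for any closed convex set $\cX$ on which it is valid.

\paragraph{Matrix-vector algorithms.}
An algorithm receives $\cX$, $b$, $x^0$, $\kappa$, $\delta$ and $\epsilon$. It may multiply adaptively chosen vectors by $A$ or by $A^\top$, and each multiplication counts as one product. Randomness and all other computation are free. We define $\cC(\kappa,\delta,\epsilon)$ as the least $T$ such that some algorithm with at most $T$ products returns a $(\delta,\epsilon)$-polish with probability at least $1/2$ on every instance satisfying \eqref{eq:class}, in every dimension.

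\section{Algorithmic improvements}\label{sec:method}

Algorithm~\ref{alg:run} replaces the inner loop of restarted PDHG. Each iteration uses two products and one projection onto $\cX$. The vector $y^t$ acts as a dual iterate, since $y^{t+1}=y^{t-1}+a_t(b-Ax^t)$. A single parameter $\xi$ selects the job that the run performs: we use $\xi=\cos\frac{\pi}{2\ell+2}$ for proximity and $\xi>1$ for feasibility.

\begin{algorithm}[h]
\caption{A projected iteration with Chebyshev weights}\label{alg:run}
\Fn{$\Run(x^0,\xi,\ell)$}{
$w_0\gets0$, \ $w_1\gets1$, \ $a_0\gets1$, \ $v^0\gets0$, \ $v^1\gets x^0$\;
\For{$t=1,\dots,\ell$}{
$w_{t+1}\gets2\xi w_t-w_{t-1}+1$, \quad $a_t\gets w_{t+1}-w_{t-1}$\;
$y^t\gets w_tb-Av^t$\;
$\tilde x^t\gets\big(x^0+2\xi v^t-2v^{t-1}+2(1+\xi)A^\top y^t\big)/a_t$\;
$x^t\gets\proj_{\cX}(\tilde x^t)$, \quad $v^{t+1}\gets v^{t-1}+a_tx^t$\;
}
\Return{$\bar x=(v^{\ell+1}+v^\ell)/(w_{\ell+1}+w_\ell)$}
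}
\end{algorithm}

\paragraph{The weights.}
Put $w_{-1}=0$. The sums $S_t=w_t+w_{t-1}$ satisfy $S_0=0$, $S_1=1$ and $S_{t+1}=2\xi S_t-S_{t-1}+2$. Hence
\[
S_t=\frac{T_t(\xi)-1}{\xi-1}.
\]
For both choices of $\xi$ this is strictly increasing on $0\le t\le\ell+1$, so $a_t=S_{t+1}-S_t>0$. Therefore $\bar x=\sum_{t=0}^\ell a_tx^t/S_{\ell+1}$ is a convex combination of points of $\cX$.

The analysis rests on one inequality, which does not involve the Hoffman constant.

\begin{lemma}\label{lem:energy}
Let $\ell\ge1$, and let $\xi=\cos\frac{\pi}{2\ell+2}$ or $\xi>1$. For every $z\in X_F$, the output of Algorithm~\ref{alg:run} satisfies
\begin{equation}\label{eq:key}
S_{\ell+1}\Big[(1-\xi)\|\bar x-z\|^2+(1+\xi)\|A\bar x-b\|^2\Big]\le2\ip{x^0-z}{\bar x-z}.
\end{equation}
If $\xi>1$, then also $\|\bar x-z\|\le\|x^0-z\|$.
\end{lemma}

\begin{proof}
Let $e=x^0-z$, $u^t=v^t-w_tz$ and $M=2(1-\xi)I+2(1+\xi)A^\top A$. The eigenvalues of $M$ lie in $[2-2\xi,4]$. Since $y^t=-Au^t$ and $a_t=1+2\xi w_t-2w_{t-1}$, the updates read
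\begin{equation}\label{eq:updates}
a_t(\tilde x^t-z)=e+2(u^t-u^{t-1})-Mu^t,\qquad a_t(x^t-z)=u^{t+1}-u^{t-1}.
\end{equation}
Define the energy
\[
E_t=\|u^{t+1}-u^t\|^2+\ip{u^{t+1}}{Mu^t}-\ip{e}{u^{t+1}+u^t}.
\]
We have $E_0=0$ because $u^0=0$ and $u^1=e$. For $t\ge1$,
\[
E_t-E_{t-1}=\ip{u^{t+1}-u^{t-1}}{u^{t+1}-2u^t+u^{t-1}+Mu^t-e}=a_t^2\ip{x^t-z}{x^t-\tilde x^t}\le0,
\]
where the second equality uses \eqref{eq:updates}, and the inequality holds because $x^t=\proj_\cX(\tilde x^t)$ and $z\in\cX$. Thus $E_t\le0$ for all $t$. With $P=u^{\ell+1}-u^\ell$ and $U=u^{\ell+1}+u^\ell=S_{\ell+1}(\bar x-z)$,
\[
0\ge E_\ell=\ip{P}{(I-M/4)P}+\tfrac14\ip{U}{MU}-\ip eU\ge\tfrac14\ip{U}{MU}-\ip eU .
\]
This is \eqref{eq:key}.

Now let $\xi>1$. Squaring the first identity in \eqref{eq:updates} gives
\begin{equation}\label{eq:square}
a_t^2\|\tilde x^t-z\|^2=4E_{t-1}+\ip{u^t}{(M^2-4M)u^t}+2\ip{e}{(4I-M)u^t}+\|e\|^2 .
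\end{equation}
Apply this first to the scalar problem $A=0$, $b=0$, $\cX=\R$, $x^0=1$, $z=0$. There $u^t=w_t$, $\tilde x^t=x^t=1$ and $E_t=0$, so
\[
a_t^2=4(\xi^2-1)w_t^2+4(1+\xi)w_t+1 .
\]
Returning to the general problem, suppose that $\|x^i-z\|\le\|e\|$ for all $i<t$. The vector $u^t$ is a nonnegative combination of these $x^i-z$ with total weight $w_t$, so $\|u^t\|\le w_t\|e\|$. Moreover $M^2-4M\preceq4(\xi^2-1)I$ and $\|4I-M\|\le2(1+\xi)$. The right side of \eqref{eq:square} is therefore at most $a_t^2\|e\|^2$, and $\|x^t-z\|\le\|\tilde x^t-z\|\le\|e\|$. Induction and convexity give $\|\bar x-z\|\le\|e\|$.
\end{proof}

\paragraph{Runs for proximity.}
When $\xi$ is the largest root of $T_{\ell+1}$, inequality \eqref{eq:key} makes the distance moved and the remaining infeasibility share a single budget.

\begin{lemma}\label{lem:near}
Let $\ell\ge1$ and $\bar x=\Run(x^0,\cos\frac{\pi}{2\ell+2},\ell)$. Then
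\begin{equation}\label{eq:pyth}
\|\bar x-x^0\|^2+\cot^2\Big(\frac{\pi}{4\ell+4}\Big)\|A\bar x-b\|^2\le\dist(x^0,X_F)^2 .
\end{equation}
Consequently, for every $\theta\ge\pi\kappa/(4\ell)$,
\begin{equation}\label{eq:budget}
\|\bar x-x^0\|^2+\theta^{-2}\dist(\bar x,X_F)^2\le\dist(x^0,X_F)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi=\pi/(4\ell+4)$. Here $S_{\ell+1}=1/(1-\xi)$ and $(1+\xi)/(1-\xi)=\cot^2\phi$. Substitute these values in \eqref{eq:key}, use
\[
2\ip{x^0-z}{\bar x-z}=\|x^0-z\|^2+\|\bar x-z\|^2-\|\bar x-x^0\|^2,
\]
and take $z=\proj_{X_F}(x^0)$. This gives \eqref{eq:pyth}. Then \eqref{eq:budget} follows from \eqref{eq:hoffman} and $\cot\phi\ge(\cos\phi)/\phi\ge1/\phi-\phi/2\ge4\ell/\pi$.
\end{proof}

\paragraph{Runs for feasibility.}
When $\xi>1$ the weights grow geometrically, but the first term of \eqref{eq:key} has the wrong sign. We compensate for it by applying the error bound at the output.

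\begin{lemma}\label{lem:fast}
Let $0<\epsilon\le1/3$ and $L=\ln(1/\epsilon)$, and set
\[
h=\frac{L}{(L+1)\kappa},\qquad\xi=\frac{1+h^2}{1-h^2},\qquad\ell=\Big\lfloor\frac\kappa2(L+\ln L+4)\Big\rfloor .
\]
Then $\bar x=\Run(x^0,\xi,\ell)$ satisfies $\dist(\bar x,X_F)\le\epsilon d$ and $\|\bar x-x^0\|\le2d$, where $d=\dist(x^0,X_F)$.
\end{lemma}

\begin{proof}
Let $x_F=\proj_{X_F}(x^0)$. The last claim of Lemma~\ref{lem:energy} gives $\|\bar x-x_F\|\le d$, so $\|\bar x-x^0\|\le2d$.

Next take $z=\proj_{X_F}(\bar x)$ and $\bar d=\|\bar x-z\|$. Since $\ip{x_F-z}{\bar x-z}\le0$, the right side of \eqref{eq:key} is at most $2\ip{x^0-x_F}{\bar x-z}\le2d\bar d$. Also $(1+\xi)/(\xi-1)=h^{-2}$, and by \eqref{eq:hoffman},
\[
h^{-2}\|A\bar x-b\|^2-\bar d^2\ge\big((1+1/L)^2-1\big)\bar d^2\ge2\bar d^2/L .
\]
Hence \eqref{eq:key} yields $\bar d\le Ld/(T_{\ell+1}(\xi)-1)$. Finally, $\xi=\cosh\psi$ with $\psi=\ln\frac{1+h}{1-h}\ge2h$, and
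\[
2(\ell+1)h\ge\frac{L}{L+1}(L+\ln L+4)\ge L+\ln(4L),
\]
where the last step uses $\ln(4L)/L\le\ln4$ for $L\ge1$ and $1+2\ln4\le4$. Thus $T_{\ell+1}(\xi)\ge2L/\epsilon\ge1+L/\epsilon$, and $\bar d\le\epsilon d$.
\end{proof}

\section{Quickly finding almost nearest feasible solutions}\label{sec:upper}

Two observations turn Section~\ref{sec:method} into polishing algorithms:
\begin{enumerate}
\item \textbf{A run that uses up the distance $d$ leaves little to repair.} By \eqref{eq:budget}, the lengths of successive runs obey a weighted sum-of-squares bound. The excess over $d$ is then quadratic in $\theta$.
\item \textbf{Later runs matter less.} They start much closer to $X_F$ than $x^0$ does, so they can use faster parameters with a worse proximity factor.
\end{enumerate}
The first observation already improves \eqref{eq:old} for fixed-frequency restarts.

\begin{theorem}\label{thm:restart}
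Suppose $\theta=\pi\kappa/(4\ell)<1$. Let $x^{0,0}\in\cX$ and $x^{k+1,0}=\Run(x^{k,0},\cos\frac{\pi}{2\ell+2},\ell)$. Then $x^{k,0}$ converges to a point of $X_F$, and for all $k$,
\[
\dist(x^{k,0},X_F)\le\theta^k\dist(x^{0,0},X_F),\qquad
\|x^{k,0}-x^{0,0}\|\le\frac{\dist(x^{0,0},X_F)}{\sqrt{1-\theta^2}} .
\]
\end{theorem}

\begin{proof}
Let $d_k=\dist(x^{k,0},X_F)$ and $\mu_k=\|x^{k+1,0}-x^{k,0}\|$. By \eqref{eq:budget}, $\mu_k^2+\theta^{-2}d_{k+1}^2\le d_k^2$, which gives the first bound. Multiplying by $\theta^{-2k}$ and summing gives $\sum_k\theta^{-2k}\mu_k^2\le d_0^2$. By Cauchy--Schwarz, $\sum_k\mu_k\le d_0/\sqrt{1-\theta^2}$. This proves the second bound and convergence.
\end{proof}

The contraction $2^{-k}$ of \eqref{eq:old} is thus obtained with period $\lceil\pi\kappa/2\rceil$ and proximity factor $2/\sqrt3<1.16$. At any period permitted in \eqref{eq:old}, the contraction is $70^{-k}$ or better and the factor is below $1.0002$.

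Algorithm~\ref{alg:three} uses the second observation as well. Its short middle phase keeps the factor $2$ of Lemma~\ref{lem:fast} out of the leading constant.

\begin{algorithm}[h]
\caption{Three-phase feasibility polishing}\label{alg:three}
{\bf Input:} a point $x^{0,0}\in\cX$, a bound $\kappa$, and tolerances $\delta,\epsilon\in(0,1/3]$\;
$\theta_0\gets\sqrt{2\delta}/(1+2\delta^{1/3})$, \quad $\theta_1\gets\delta^{1/6}$\;
\For{$k=0,1$}{
$\ell_k\gets\lceil\pi\kappa/(4\theta_k)\rceil$, \quad $x^{k+1,0}\gets\Run\big(x^{k,0},\cos\frac{\pi}{2\ell_k+2},\ell_k\big)$\;
}
$x^{3,0}\gets\Run(x^{2,0},\xi,\ell)$ with $\xi$ and $\ell$ as in Lemma~\ref{lem:fast}\;
{\bf Output:} $x^{3,0}$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
For $\delta,\epsilon\in(0,1/3]$, Algorithm~\ref{alg:three} returns a $(\delta,\epsilon)$-polish of $x^{0,0}$. The number of products is at most
\[
\kappa\left(\frac{\pi}{\sqrt{8\delta}}+\ln\frac1\epsilon+4\delta^{-1/6}+\ln\ln\frac1\epsilon+8\right).
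\]
\end{theorem}

\begin{proof}
Define $d_k$ and $\mu_k$ as in the previous proof. Two applications of \eqref{eq:budget} give
\[
\mu_0^2+\theta_0^{-2}\mu_1^2+(\theta_0\theta_1)^{-2}d_2^2\le d_0^2 .
\]
Since $\theta_0,\theta_1\le1$, we get $d_2\le d_0$, and Lemma~\ref{lem:fast} gives $d_3\le\epsilon d_0$ and $\mu_2\le2d_2$. Therefore
\[
\|x^{3,0}-x^{0,0}\|\le\mu_0+\mu_1+2d_2\le d_0\sqrt{1+\theta_0^2(1+4\theta_1^2)}\le d_0\sqrt{1+2\delta}\le(1+\delta)d_0,
\]
where the second inequality is Cauchy--Schwarz and the third uses $1+4\delta^{1/3}\le(1+2\delta^{1/3})^2$. The first two phases use
\[
2\ell_0+2\ell_1\le\kappa\left(\frac{\pi}{\sqrt{8\delta}}+\Big(\frac{\pi}{\sqrt2}+\frac\pi2\Big)\delta^{-1/6}\right)+4
\]
products, and the last uses at most $\kappa(\ln\frac1\epsilon+\ln\ln\frac1\epsilon+4)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\Delta=\delta+\epsilon\le1/3$, $\epsilon'=\epsilon\Delta$ and $\delta'=\Delta-\epsilon'$. Then $\delta'\ge\delta$ and $\delta'\ge\Delta(1-\Delta)$. Compute a $(\delta',\epsilon')$-polish $x'$ with Algorithm~\ref{alg:three} and return
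\[
x=x^0+\frac{1+\delta}{1+\delta'}(x'-x^0)\in\cX .
\]
We have $\|x-x^0\|\le(1+\delta)d$ and $\|x-x'\|\le(\delta'-\delta)d=(\epsilon-\epsilon')d$, so $x$ is a $(\delta,\epsilon)$-polish. As $\Delta\to0$, the bound of Theorem~\ref{thm:upper} at $(\delta',\epsilon')$ exceeds $\kappa(\pi/\sqrt{8\Delta}+\ln\frac1\epsilon)$ by $O(\kappa\Delta^{-1/6}+\kappa\ln\ln\frac1\epsilon)$, which is of lower order.
\end{proof}

For a cost vector $c$, a $(\delta,\epsilon)$-polish $x$ satisfies
\[
|c^\top x-c^\top x^0|\le(1+\delta)\|c\|\,d\le(1+\delta)\frac{\|c\|\,\|Ax^0-b\|}{H(A)} .
\]
This is the objective bound of \cite[Appendix~C]{pdlp} with $2(q+2)$ replaced by $1+\delta$.

\section{A new family of hard instances}\label{sec:lower}

This section proves that the schedule above is asymptotically optimal. The instances have three parts.
\begin{enumerate}
\item \textbf{A hidden chain.} A short feasible point solves a chain of equations, and each product uncovers only one more link of the chain.
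\item \textbf{A priced repair.} Violations in the first part of the chain can be absorbed by extra variables. This keeps $\kappa$ bounded however long the chain is, but a repair adds to the distance from $x^0$ in proportion to its size.
\item \textbf{A delay.} In the second part of the chain no repair is available and the solution decays geometrically. To avoid paying for a repair, an algorithm must cross the first part and then follow the second until it has nearly decayed to the tolerance $\epsilon$.
\end{enumerate}

\paragraph{Parameters.}
Fix $\eta\in(0,1)$ and an integer $K\ge4$, and let $\Delta=\delta+\epsilon$ be sufficiently small in terms of $\eta$. In this section, constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\eta$. Set
\[
\vartheta=\frac{(1+\eta)\sqrt{8\Delta}}{K},\qquad\alpha=K\sqrt{\frac{2\vartheta}{\pi}},\qquad\sigma=\frac{\alpha\vartheta}{2},\qquad\rho=1-\frac2K,\qquad\tau=\frac1{\sqrt K},
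\]
\[
n_1=\Big\lfloor\frac{\pi/2-\eta}{\vartheta}\Big\rfloor,\qquad n_2=\Big\lfloor\frac{\ln(\Delta/\epsilon)}{\ln(1/\rho)}\Big\rfloor,\qquad N=n_1+n_2+K .
\]
For $1\le j\le n_1$ let $\varphi_j=\pi/2-(n_1-j)\vartheta\in[\eta,\pi/2]$. Define a positive decreasing profile $p\in\R^N$ by
\[
p_j=\frac{\sigma}{\sin\varphi_j}\quad(j\le n_1),\qquad p_j=\sigma\rho^{\,j-n_1}\quad(j\ge n_1).
\]
Direct substitution gives
\begin{equation}\label{eq:sizes}
\frac{\sigma^2}{\vartheta}=\frac4\pi(1+\eta)^2\Delta,\qquad
\sum_{j\ge n_1}p_j^2\le K\sigma^2=\Theta(\Delta^{3/2}),\qquad
\|p\|^2\le\frac{n_1\sigma^2}{\sin^2\eta}+K\sigma^2=O(\Delta).
\end{equation}

\paragraph{The chain.}
Let $B\in\R^{N\times N}$ be lower bidiagonal with $B_{jj}=\frac12$ and $B_{j+1,j}=-p_{j+1}/(2p_j)$, so that $Bp=(p_1/2,0,\dots,0)$. Let $Q_1,\dots,Q_{2N-1}$ be independent uniformly random orthogonal $D\times D$ matrices. Fix a unit vector $q_0\in\R^D$ and put $q_i=Q_iq_{i-1}$. Let $G$ be the block bidiagonal matrix with blocks
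\[
G_{jj}=B_{jj}Q_{2j-1}^\top,\qquad G_{j+1,j}=B_{j+1,j}Q_{2j}.
\]
The \emph{shadow} of $v=(v_1,\dots,v_N)\in(\R^D)^N$ is the vector $s\in\R^N$ with $s_j=\ip{v_j}{q_{2j-1}}$. It depends linearly on $v$ and satisfies
\begin{equation}\label{eq:shadow}
\|s\|\le\|v\|,\qquad\ip{(Gv)_j}{q_{2j-2}}=(Bs)_j .
\end{equation}

\paragraph{The repair.}
Fix a matrix $W\in\R^{J\times n_1D}$, not depending on the $Q_i$, such that
\begin{equation}\label{eq:embed}
\|W\|\le2,\qquad\|r\|\le\frac{\|Wr\|_1}{\sqrt J}\le(1+\tau)\|r\|\quad\text{for all }r .
\end{equation}
To see that one exists, multiply a standard Gaussian matrix by $(1+\tau/2)\sqrt{\pi/(2J)}$. As $J\to\infty$, its norm tends almost surely to $(1+\tau/2)\sqrt{\pi/2}<2$, and $\|Wr\|_1/\sqrt J$ tends to $1+\tau/2$ uniformly on the unit sphere.

The instance has variables $x=(v,r,u,u',\omega)$. The vectors $u,u'\in\R^J$ are nonnegative, while $v\in\R^{ND}$, $r\in\R^{n_1D}$ and $\omega\in\R$ are free. The warm start is $x^0=0$, and the system $Ax=b$ is
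\begin{subequations}\label{eq:instance}
\begin{align}
Gv-\tau\,(r,0)&=\tfrac{p_1}{2}\,(q_0,0,\dots,0),\label{eq:row-a}\\
\tfrac13\,(Wr-u+u')&=0,\label{eq:row-b}\\
\tfrac\tau2\,\omega-\tfrac{1}{2\sqrt J}\,\mathbf 1^\top(u+u')&=\tfrac\tau2 .\label{eq:row-c}
\end{align}
\end{subequations}
Here $r$ enters only the first $n_1$ block rows of \eqref{eq:row-a}. The point with $v_j=p_jq_{2j-1}$, $r=0$, $u=u'=0$ and $\omega=1$ is feasible, so
\begin{equation}\label{eq:d}
d^2\le1+\|p\|^2=1+O(\Delta).
\end{equation}

The next two lemmas say that the instance is well conditioned and that the far end of the chain stays hidden. They are proved in Appendices~\ref{app:cond} and~\ref{app:hide}.

\begin{lemma}\label{lem:cond}
For every choice of the $Q_i$, the matrix of \eqref{eq:instance} satisfies $\|A\|\le1+\tau$ and $1/H(A)\le K+12\sqrt K$.
\end{lemma}

\begin{lemma}\label{lem:hide}
Let $k<N$ and $\zeta>0$, and let $D$ be sufficiently large in terms of $N$ and $\zeta$. Suppose a randomized algorithm sees the $Q_i$ only through at most $2k$ products with $G$ or $G^\top$, and outputs $\hat v\in(\R^D)^N$. Then, with probability at least $9/10$,
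\[
|\ip{\hat v_j}{q_{2j-1}}|\le\zeta\|\hat v_j\|\qquad\text{for all }j>k .
\]
\end{lemma}

The constant $\pi$ enters through the following estimate. It shows that a feasible point is long unless its shadow reaches the end of the first part of the chain.

\begin{lemma}\label{lem:gap}
Let $z=(v,r,u,u',\omega)$ be feasible for \eqref{eq:instance}, and let $s$ be the shadow of $v$. Then $s_j=\rho^{\,j-n_1}s_{n_1}$ for $j\ge n_1$, and
\[
\|z\|^2\ge1+\|p\|^2+\frac{\sigma^2}{\vartheta}\left(\frac\pi2-\frac{2s_{n_1}}{\sigma}-O(\sqrt\Delta)\right).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:shadow} and \eqref{eq:row-a}, the $j$th entry of $B(s-p)$ equals $\tau\ip{r_j}{q_{2j-2}}$ for $j\le n_1$ and vanishes for $j>n_1$. This gives the first claim, and also $\|B(s-p)\|\le\tau\|r\|$. By \eqref{eq:row-c}, \eqref{eq:row-b} and \eqref{eq:embed},
\[
\omega=1+\frac{\mathbf 1^\top(u+u')}{\tau\sqrt J}\ge1+\frac{\|Wr\|_1}{\tau\sqrt J}\ge1+\frac{\|r\|}{\tau}\ge1+K\|B(p-s)\| .
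\]
Let $y\in\R^N$ have $y_j=\alpha$ for $j\le n_1$ and $y_j=0$ otherwise. Then $\|y\|^2=n_1\alpha^2\le K^2$. With $g=B^\top y$ we obtain
\begin{equation}\label{eq:dual}
\|z\|^2\ge\|s\|^2+\omega^2\ge1+\|s\|^2+2\ip{g}{p-s}=1+\|p\|^2+\|s-g\|^2-\|p-g\|^2 .
\end{equation}
We bound $\|s-g\|^2-\|p-g\|^2$ from below coordinate by coordinate.

For $j<n_1$, since all angles lie in $[\eta,\pi/2]$,
\[
g_j=\frac\alpha2\Big(1-\frac{\sin\varphi_j}{\sin\varphi_{j+1}}\Big)=\sigma\,\frac{\sin\varphi_{j+1}-\sin\varphi_j}{\vartheta\sin\varphi_{j+1}}=\sigma\big(\cot\varphi_j+O(\vartheta)\big).
\]
Thus $p_j-g_j=\sigma(\tan(\varphi_j/2)+O(\vartheta))$. As $\tan^2(\varphi/2)$ is increasing and $n_1\vartheta\le\pi/2$,
\[
\sum_{j<n_1}(p_j-g_j)^2\le\frac{\sigma^2}{\vartheta}\left(\int_0^{\pi/2}\tan^2\frac\varphi2\,d\varphi+O(\vartheta)\right)=\frac{\sigma^2}{\vartheta}\Big(2-\frac\pi2+O(\vartheta)\Big).
\]
Next, $g_{n_1}=\alpha/2$ and $g_j=0$ for $j>n_1$. The coordinates $j\ge n_1$ therefore contribute at least
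\[
\alpha(\sigma-s_{n_1})-\sum_{j\ge n_1}p_j^2\ge\frac{\sigma^2}{\vartheta}\Big(2-\frac{2s_{n_1}}{\sigma}-K\vartheta\Big).
\]
Substituting both bounds in \eqref{eq:dual} and using $\vartheta\le K\vartheta=O(\sqrt\Delta)$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is $\Delta_0>0$ with the following property. Let $\delta\ge0$ and $\epsilon>0$ satisfy $\Delta=\delta+\epsilon\le\Delta_0$, and let $K\ge4$ be an integer with $(1+K^{-1/2})(K+12\sqrt K)\le\kappa$. Then
\[
\cC(\kappa,\delta,\epsilon)\ge\frac{\pi-2\eta}{1+\eta}\cdot\frac{K}{\sqrt{8\Delta}}+(K-2)\ln\frac\Delta\epsilon-4 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cond}, dividing \eqref{eq:instance} by $1+\tau$ gives an instance that satisfies \eqref{eq:class} and has the same feasible set. The data $\cX$, $b$ and $x^0$ do not depend on the $Q_i$, and a product with $A$ or $A^\top$ can be simulated by one product with $G$ or $G^\top$.

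Consider an algorithm that uses at most $2k$ products, where $k=n_1+n_2$. Let $\hat x$ be its output and $\hat s$ the shadow of the $v$-component of $\hat x$. Apply Lemma~\ref{lem:hide} with $\zeta=\epsilon$. With probability at least $9/10$,
\begin{equation}\label{eq:event}
\|(\hat s_j)_{j>k}\|\le\epsilon\|\hat x\| .
\end{equation}
We claim that on this event $\hat x$ is not a $(\delta,\epsilon)$-polish. Suppose that it is. Then there is a feasible $z$ with $\|z-\hat x\|\le\epsilon d$ and $\|z\|\le(1+\Delta)d$. By \eqref{eq:d},
\begin{equation}\label{eq:short}
\|z\|^2\le1+\|p\|^2+2\Delta\,(1+O(\Delta)).
\end{equation}
Let $s$ be the shadow of the $v$-component of $z$. By \eqref{eq:event} and \eqref{eq:d}, $\|(s_j)_{j>k}\|\le\epsilon d+\epsilon(1+\delta)d=O(\epsilon)$. On the other hand, Lemma~\ref{lem:gap} gives
\[
\|(s_j)_{j>k}\|\ge\sqrt K\rho^{\,n_2+K}|s_{n_1}|\ge\frac{\sqrt K}{16}\cdot\frac\epsilon\Delta\,|s_{n_1}|,
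\]
where we used $\rho^K\ge1/16$ and $\rho^{n_2}\ge\epsilon/\Delta$. Hence $\sqrt K|s_{n_1}|=O(\Delta)$. Since $\sqrt K\sigma=\Theta(\Delta^{3/4})$ by \eqref{eq:sizes}, we get $|s_{n_1}|/\sigma=O(\Delta^{1/4})$. Lemma~\ref{lem:gap} and \eqref{eq:sizes} now yield
\[
\|z\|^2\ge1+\|p\|^2+2(1+\eta)^2\Delta\,\big(1-O(\Delta^{1/4})\big).
\]
This contradicts \eqref{eq:short} once $\Delta$ is below a threshold that depends only on $\eta$.

The algorithm thus succeeds with probability at most $1/10$ on the random instance, and hence on some fixed instance. So $\cC(\kappa,\delta,\epsilon)>2(n_1+n_2)$. The stated bound follows from the definitions of $n_1$ and $n_2$ and from $\ln(1/\rho)\le2/(K-2)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take the largest admissible $K$ in Theorem~\ref{thm:lower}, so that $K/\kappa\to1$ as $\kappa\to\infty$. We have $\ln(\Delta/\epsilon)=\ln(1/\epsilon)-o(\Delta^{-1/2})$ as $\Delta\to0$, and $\eta$ can be arbitrarily small.
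\end{proof}

A point of $\cX$ within $\epsilon d$ of $\proj_{X_F}(x^0)$ is an $(\epsilon,\epsilon)$-polish, so finding one takes $\Omega(\kappa/\sqrt\epsilon)$ products. In particular, the linear rate in \eqref{eq:old} cannot be combined with proximity factor exactly $1$ by any method whose guarantee depends only on $\kappa$.

\paragraph{Standard form.}
The instance \eqref{eq:instance} has free variables. Splitting each into a difference of two nonnegative variables multiplies $\|A\|$ by at most $\sqrt2$. It preserves $d$ and the bound on $H(A)$ proved in Appendix~\ref{app:cond}, because the positive and negative parts of a vector together have the same norm as the vector. Undoing the split maps a $(\delta,\epsilon)$-polish to a $(\delta,\sqrt2\epsilon)$-polish. Hence, when $\cX$ is restricted to the nonnegative orthant, the lower bound of Theorem~\ref{thm:main} holds up to a factor $2^{3/4}<2$. The upper bound is unchanged.

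\section{Conclusion}

We have shown that the two jobs of feasibility polishing have separate prices, and that the prices add. When $\epsilon$ is much smaller than $\delta$, feasibility costs $\kappa\ln(1/\epsilon)$ products and a proximity factor of $1+\delta$ costs a further $\pi\kappa/\sqrt{8\delta}$. One projected iteration, run with trigonometric and then hyperbolic weights, attains both.

These are worst-case results in exact arithmetic, and we have not tested the method numerically. As in \cite[Theorem~1]{pdlp}, choosing the run lengths requires a bound on $\kappa$. The hard instances have large dimension, which is unavoidable because $n$ products reveal all of $A$. It remains open whether the constants of Theorem~\ref{thm:main} are also sharp without free variables, and what the exact constants are for small $\kappa$.

\begin{thebibliography}{99}

\bibitem{abdalla}
Pedro Abdalla, Roman Vershynin, and Guangyi Zou.
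Feasibility correction in linear programs.
\emph{arXiv:2609.36192}, 2026.

\bibitem{pdlp}
David Applegate, Mateo D\'iaz, Oliver Hinder, Haihao Lu, Miles Lubin, Brendan O'Donoghue, and Warren Schudy.
PDLP: A practical first-order method for large-scale linear programming.
\emph{arXiv:2501.07018}, 2025.

\bibitem{restarts}
David Applegate, Oliver Hinder, Haihao Lu, and Miles Lubin.
Faster first-order primal-dual methods for linear programming using restarts and sharpness.
\emph{Mathematical Programming}, 201:133--184, 2023.

\bibitem{aujol}
Jean-Fran\c{c}ois Aujol, Charles Dossal, Hippolyte Labarri\`ere, and Aude Rondepierre.
Heavy ball momentum for non-strongly convex optimization.
\emph{arXiv:2403.06930}, 2024.

\bibitem{beck}
Amir Beck and Marc Teboulle.
A fast dual proximal gradient algorithm for convex minimization and applications.
\emph{Operations Research Letters}, 42:1--6, 2014.

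\bibitem{carmon}
Yair Carmon, John Duchi, Oliver Hinder, and Aaron Sidford.
Lower bounds for finding stationary points I.
\emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem{chambolle}
Antonin Chambolle and Thomas Pock.
On the ergodic convergence rates of a first-order primal--dual algorithm.
\emph{Mathematical Programming}, 159:253--287, 2016.

\bibitem{chen}
Cecilia Chen, Ethan Epperly, Michael Mahoney, Raphael Meyer, and John Urschel.
A new angle on matrix-vector complexity.
\emph{arXiv:2611.31955}, 2026.

\bibitem{cole}
Richard Cole, Christoph Hertrich, Yixin Tao, and L\'aszl\'o V\'egh.
A first order method for linear programming parameterized by circuit imbalance.
\emph{Mathematical Programming}, 2025.

\bibitem{dem}
Micha{\l} Derezi\'nski, Ethan Epperly, and Raphael Meyer.
The matrix-vector complexity of $Ax=b$.
\emph{arXiv:2602.04842}, 2026.

\bibitem{deza}
Arnaud Deza, Santanu Dey, and Pascal Van Hentenryck.
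Distributed linear programming on GPU clusters at extreme scale.
\emph{arXiv:2609.09108}, 2026.

\bibitem{flm}
Tadeusz Figiel, Joram Lindenstrauss, and Vitali Milman.
The dimension of almost spherical sections of convex bodies.
\emph{Acta Mathematica}, 139:53--94, 1977.

\bibitem{golub}
Gene Golub and Richard Varga.
Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods.
\emph{Numerische Mathematik}, 3:147--168, 1961.

\bibitem{hoffman}
Alan Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem{necoara}
Ion Necoara, Yurii Nesterov, and Fran\c{c}ois Glineur.
Linear convergence of first order methods for non-strongly convex optimization.
\emph{Mathematical Programming}, 175:69--107, 2019.

\bibitem{nemirovsky}
Arkadi Nemirovsky.
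Information-based complexity of linear operator equations.
\emph{Journal of Complexity}, 8:153--175, 1992.

\bibitem{nesterov}
Yurii Nesterov.
Excessive gap technique in nonsmooth convex minimization.
\emph{SIAM Journal on Optimization}, 16:235--249, 2005.

\bibitem{nisan}
Noam Nisan and Avi Wigderson.
Rounds in communication complexity revisited.
\emph{SIAM Journal on Computing}, 22:211--219, 1993.

\bibitem{ouyang}
Yuyuan Ouyang and Yangyang Xu.
Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems.
\emph{Mathematical Programming}, 185:1--35, 2021.

\bibitem{paoli}
Laetitia Paoli and Michelle Schatzman.
A numerical scheme for impact problems I: The one-dimensional case.
\emph{SIAM Journal on Numerical Analysis}, 40:702--733, 2002.

\bibitem{shamir}
Ohad Shamir.
A simple complexity lower bound for solving $Ax=b$.
\emph{arXiv:2609.10874}, 2026.

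\bibitem{sherman}
Jonah Sherman.
Generalized preconditioning and undirected minimum-cost flow.
In \emph{ACM-SIAM Symposium on Discrete Algorithms}, pages 772--780, 2017.

\end{thebibliography}

\appendix

\section{Conditioning of the hard instances}\label{app:cond}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
\emph{The norm.} Since $p$ is decreasing, the block diagonal and block subdiagonal parts of $G$ each have norm at most $1/2$. So $\|G\|\le1$. The rows \eqref{eq:row-b} form a matrix of norm at most $\sqrt{4+1+1}/3<1$, and the row \eqref{eq:row-c} has norm $\sqrt{\tau^2/4+1/2}<1$. If the term $\tau(r,0)$ is deleted from \eqref{eq:row-a}, the three groups of rows are mutually orthogonal, so the resulting matrix has norm at most $1$. Restoring the term adds at most $\tau$.

\emph{The Hoffman constant.} We show that for every vector $f$ there is $x'\in\cX$ with $Ax'=f$ and $\|x'\|\le(K+12\sqrt K)\|f\|$. This suffices because $\cX$ is a convex cone: for any right-hand side $b$ and any $x\in\cX$, taking $f=b-Ax$ makes $x+x'$ feasible.

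Write $f=(f_1,f_2,f_3,f_4)$. Here $f_1$ corresponds to the first $n_1$ block rows of \eqref{eq:row-a}, $f_2$ to its remaining block rows, $f_3$ to \eqref{eq:row-b}, and $f_4$ to \eqref{eq:row-c}. Let $G'$ be the submatrix of $G$ on the block rows and columns $j>n_1$. It is one half of an orthogonal matrix plus a matrix of norm at most $\rho/2$, so $\|(G')^{-1}\|\le2/(1-\rho)=K$. Define $x'=(v,r,u,u',\omega)$ by
\[
v=\big(0,(G')^{-1}f_2\big),\qquad r=-\frac{f_1}{\tau},\qquad\omega=\frac{2f_4}{\tau}+\frac{\|Wr-3f_3\|_1}{\tau\sqrt J},
\]
with $u$ and $u'$ the positive and negative parts of $Wr-3f_3$. Then $x'\in\cX$, and $Ax'=f$ because $G$ is block lower triangular. By \eqref{eq:embed} and $\|f_3\|_1\le\sqrt J\|f_3\|$,
\[
\|v\|\le K\|f_2\|,\qquad|\omega|\le K\|f_1\|+6\sqrt K\|f\|,\qquad\|r\|\le\sqrt K\|f\|,\qquad\|(u,u')\|\le5\sqrt K\|f\| .
\]
Hence $\|x'\|\le K\sqrt{\|f_1\|^2+\|f_2\|^2}+12\sqrt K\|f\|\le(K+12\sqrt K)\|f\|$.
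\end{proof}

\section{Hiding the chain from randomized algorithms}\label{app:hide}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
By conditioning on its random seed, we may assume that the algorithm is deterministic. We let it play the following game for rounds $t=1,\dots,2N-1$. At the start of a round it chooses, for every $i$, one vector to be multiplied by $Q_i$ or by $Q_i^\top$. It then receives all the answers, and at the end of round $t$ it is also told the whole matrix $Q_t$. Each $Q_i$ occurs in one block of $G$, so one round can simulate a product with $G$ or $G^\top$. Let $\cF_t$ be the history after round $t$. Then $q_t$ is determined by $\cF_t$, and $\hat v$ is determined by $\cF_{2k}$.

For $i>t$, let $V_i^t$ be the span of the vectors submitted to $Q_i$ and the answers received from $Q_i^\top$ in the first $t$ rounds. It has dimension at most $t$, and $\cF_t$ determines $Q_i$ on it. Conditional on $\cF_t$, the matrices $Q_i$ with $i>t$ are independent, and each is uniform among the orthogonal matrices with the observed action on $V_i^t$. This follows by induction on $t$. The queries of a round are fixed by the history, and each answer depends on only one matrix. By invariance of Haar measure, conditioning that matrix on its answer leaves it uniform among the matrices consistent with all its answers.

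Let $V$ be any subspace of dimension at most $2N$ that is determined by $\cF_{t-1}$ and $(Q_i)_{i>t}$. Write $q_{t-1}=q'+q''$, where $q'$ is the projection onto $V_t^{t-1}$. Given $\cF_{t-1}$ and $(Q_i)_{i>t}$, the vector $Q_tq''$ is uniform on a centered sphere of radius at most $1$ in a subspace of dimension at least $D-2N$. Its projection onto $V$ therefore has mean square at most $\nu^2:=2N/(D-2N)$. Since $q_t=Q_tq'+Q_tq''$,
\begin{equation}\label{eq:step}
\E\,\|\proj_V(q_t)\|\le\E\,\|\proj_{V_t^{t-1}}(q_{t-1})\|+\nu .
\end{equation}
The subspace $V_{t+1}^t$ is determined by $\cF_{t-1}$ and $Q_{t+1}$, so it is an admissible choice of $V$. Starting from $V_1^0=\{0\}$, induction with \eqref{eq:step} gives $\E\|\proj_{V_t^{t-1}}(q_{t-1})\|\le(t-1)\nu$ for all $t$.

Finally, let $j>k$ and $t=2j-1$. Then $t-1\ge2k$, so $V=\operatorname{span}(\hat v_j)$ is admissible, and \eqref{eq:step} gives $\E\|\proj_V(q_{2j-1})\|\le2N\nu$. By Markov's inequality and a union bound over $j$, the conclusion of the lemma fails with probability at most $2N^2\nu/\zeta$. This is at most $1/10$ when $D$ is large.
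\end{proof}

\end{document}
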